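# Sharp Tolerance Thresholds and Sweep Complexity of Inexact Alternating Direction Methods for Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, He and Yang proved an ergodic $O(1/t)$ rate for two contraction methods for $N$-block separable convex programs, with each subproblem of an alternating direction sweep solved to the relative tolerance $\nu=1/4$. We determine how far this tolerance can be raised. We allow every method, deterministic or randomized, that sees the objective only through such sweeps, with fixed block order and fixed penalty. The two original methods tolerate every $\nu<1/2$ and can stall at $\nu=1/2$. A new method reaches a primal-dual gap $\epsilon$ in $O(1/\epsilon)$ sweeps for every $\nu<1$, with a constant that is polynomial in $N$ for $\nu\le1/2$. For fixed $1/2<\nu<1$ and $N\ge4$, the optimal worst-case number of sweeps, over normalized problems of unrestricted dimension, has the exact order $(\nu/(1-\nu))^{2N}/\epsilon$. For $\nu\ge1$ it is infinite.

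**Keywords** Alternating direction method of multipliers · Relative error criterion · Contraction method · Lower complexity bound

## 1 Introduction

The alternating direction method of multipliers (ADMM) [1] replaces one large minimization by a sweep through small ones. With more than two blocks, plain repetition of the sweep can diverge [2], but a correction step restores convergence [3]. Gu, He and Yang [4] showed that the corrected scheme has an ergodic $O(1/t)$ rate even when the subproblems are solved inexactly. Their stopping test is relative and has no proximal term. Its constant, $1/4$, does not depend on the number $N$ of blocks.

We replace $1/4$ by a parameter $\nu$ and ask how large $\nu$ can be, and at what price. Let $T_\nu$ be the least number of sweeps with which some method guarantees a gap $\epsilon$ on all normalized problems of scale $R$, in all dimensions. The method may process the results of the sweeps in any way, but the block order and the penalty are fixed, and it has no other access to the objective. For $N\ge4$ and $0<\epsilon<R^2/4$ we prove the following.

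| Tolerance | Number of sweeps $T_\nu$ |
|---|---|
| $\nu\le 1/2$ | $O(N^4R^2/\epsilon)$ |
| $1/2<\nu<1$ | $\Theta\big((\nu/(1-\nu))^{2N}R^2/\epsilon\big)$, with constants depending only on $\nu$ |
| $\nu\ge1$ | $\infty$ |

Thus the rate of [4] can be kept with any tolerance below $1$. Beyond $1/2$, however, no correction, averaging or acceleration avoids a cost that is exponential in $N$.

Section 2 describes the model, reviews related work, and locates the limit of the two methods of [4]. The new method is given in Sect. 3, and its two kinds of steps are analyzed in Sect. 4. Section 5 constructs the hard instances. The upper and lower bounds are proved in Sect. 6, and Sect. 7 discusses their scope.

## 2 Preliminaries

We consider
$$\min\Big\{\theta(x):=\sum_{i=1}^N\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^NA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1}$$
where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, and $A_i\in\mathbb R^{m\times n_i}$. Put $\mathcal X=\prod_i\mathcal X_i$, $\mathcal W=\mathcal X\times\mathbb R^m$, $w=(x,\lambda)$ and
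$$L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle .$$
The penalty matrix $H$ of [4] is fixed. Replacing $(A,b,\lambda)$ by $(H^{1/2}A,H^{1/2}b,H^{-1/2}\lambda)$, we may take $H=I$.

A sweep started at $(x,\lambda)$ approximately minimizes the augmented Lagrangian over $x_1,\dots,x_N$, in this order, and produces $\tilde x\in\mathcal X$. Write
$$p=\lambda-(Ax-b),\qquad u_i=A_i(x_i-\tilde x_i),\qquad s_0=0,\quad s_i=u_1+\dots+u_i.\tag{2}$$
The test [4, (10)–(11)], with $\nu\ge0$ in place of $1/4$, asks for $f_i\in\partial\theta_i(\tilde x_i)$ and $\xi_i$ such that
$$\langle x_i'-\tilde x_i,\ f_i-A_i^T(p+s_i)+\xi_i\rangle\ge0\quad\forall x_i'\in\mathcal X_i,\tag{3}$$
$$\|\xi_i\|\le\|u_i\|,\qquad|\langle x_i-\tilde x_i,\xi_i\rangle|\le\nu\|u_i\|^2 .\tag{4}$$
For $\mathcal X_i=\mathbb R^{n_i}$, condition (3) says that $\xi_i=A_i^T(p+s_i)-f_i$.

Since $(x,p)$ determines $(x,\lambda)$, we call $(x,p)$ the *query*. The *reply* is the list $(\tilde x_i,f_i,\xi_i,\theta_i(\tilde x_i))_{i=1}^N$, and it is *admissible* if (3) and (4) hold for all $i$. An *inner solver* is a rule that answers every query with an admissible reply. It may depend on the problem and on the number of the sweep.

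Given a starting point $w^0\in\mathcal W$ and $R>0$, the error of $\bar w\in\mathcal W$ is measured by
$$\operatorname{Gap}(\bar w)=\sup\{L(\bar x,\lambda)-L(x,\bar\lambda)\mid w\in\mathcal W,\ \|w-w^0\|\le2R\}.\tag{5}$$
By convexity, the expression in (5) dominates the variational inequality error $\langle\bar w-w,F(w)\rangle$ used in [4].

The class $\mathcal P(N,R)$ consists of the problems (1), of any dimension and each with a starting point and an inner solver, for which $L$ has a saddle point $w^*$ on $\mathcal W$ and
$$\|A_i\|\le1\ \ (i=1,\dots,N),\qquad\|w^0-w^*\|\le R,\qquad\operatorname{Gap}(w^0)\le R^2.\tag{6}$$
These conditions only fix the scale. Scaling up $x$ achieves the first and preserves (3) and (4). The other two hold for large $R$, since $\operatorname{Gap}(w^0)$ grows at most linearly in $R$.

**Definition 2.1** A *sweep method* is given $A,b,\mathcal X,w^0,\nu,R$ and $\epsilon$. It chooses each query on the basis of the earlier replies, possibly at random, and finally outputs a point $\bar w\in\mathcal W$. It has no other access to $\theta$. We denote by $T_\nu=T_\nu(N,R,\epsilon)$ the least $t$ for which some method, using at most $t$ sweeps, achieves $\operatorname{Gap}(\bar w)\le\epsilon$ with probability at least $2/3$ on every instance in $\mathcal P(N,R)$. If there is no such $t$, then $T_\nu=\infty$.

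Memory and arithmetic are unrestricted, and both methods of [4] are sweep methods.

Relative tolerances in the whole range $[0,1[$ are familiar from the hybrid proximal extragradient method [5, 6] and from projective splitting [7]. There the designer chooses the center of each subproblem. In a sweep, the center of subproblem $i$ is displaced by $s_{i-1}$, which contains the errors of all its predecessors. Relative-error versions of two-block ADMM appear in [8, 9], and an inexact multi-block ADMM with back substitution in [10]. These works analyze particular methods under other criteria.

Existing lower bounds concern either particular iterations, such as coordinate descent with Gaussian back substitution [11] and classical ADMM [12], or other oracles. The latter include gradients and matrix-vector products [13], exact proximal maps of freely chosen components [14], and gradients with relative error [15]. We know of no earlier lower bound for all methods based on inexact sweeps, and of no earlier rate under (4) with $\nu\ge1/2$.

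We first settle the question for the methods of [4]. Put
$$d_i=A_i^Ts_i-\xi_i,\qquad\tilde\lambda=p+s_N.$$
Both methods use the step length $\gamma\varphi/\|(d_1,\dots,d_N,\lambda-\tilde\lambda)\|^2_{G^{-1}}$, where $G$ is positive definite and $0<\gamma<2$. By [4, (32)],
$$\varphi=\frac12\Big(\sum_i\|u_i\|^2+\|\lambda-\tilde\lambda\|^2+\|Ax-b\|^2\Big)-\sum_i\langle x_i-\tilde x_i,\xi_i\rangle.\tag{7}$$

**Proposition 2.1** *For $\nu<1/2$, both methods of [4] have an ergodic $O(1/t)$ rate. For $\nu=1/2$ and $N\ge2$, there is a strongly convex quadratic problem on which both can stay forever at a nonoptimal point, whatever $G$ and $\gamma$ are.*

*Proof* The constant $1/4$ enters the analysis in [4] only through the bound [4, (31)]. By (4) and (7), that bound remains valid in the form $\varphi\ge(\frac12-\nu)(\sum_i\|u_i\|^2+\|\lambda-\tilde\lambda\|^2)$. The proof of the rate then applies, with the lower bound on the step length multiplied by $2-4\nu$.

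For $\nu=1/2$, minimize $\frac12\|x_1\|^2+\frac12\|x_2\|^2$ subject to $x_1+x_2=0$ in $\mathbb R^2$. At $x_1=-x_2=(4,-1)$ and $\lambda=(-2,1)$, take $\tilde x_1=-\tilde x_2=(0,-1)$. Then $u_1=-u_2=(4,0)$, $\xi_1=(2,2)$ and $\xi_2=(-2,0)$, so (4) holds. Moreover, $\tilde\lambda=\lambda$, $d_1\ne0$ and $\varphi=16-16=0$. The step length is zero, although neither $x$ nor $\tilde x$ is optimal. For $N>2$, append blocks with $A_i=0$ and $\mathcal X_i=\{0\}$. □

From now on, for $1/2\le\nu<1$, we write
$$\kappa=1-\nu,\qquad\rho=\frac{\nu}{1-\nu}\ge1,\qquad M=\min\Big\{N,\frac{\nu}{2\nu-1}\Big\},$$
with $M=N$ for $\nu=1/2$.

## 3 A Method for Every Tolerance Below One

Let $N\ge2$ and $1/2\le\nu<1$. When $s_{i-1}$ is large, the reply of block $i$ may be useless. The method therefore keeps two primal vectors. One is the iterate $z$. The other, $y\in\mathcal X$, is fed to the blocks that precede block $i$, and its purpose is to keep $s_{i-1}$ small.

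### 3.1 The Two Steps

The state is $(y,z,p)$, initially $(x^0,x^0,\lambda^0)$. The method works in rounds and uses positive parameters $\alpha,\eta,\delta$. In a round, for $i=N,N-1,\dots,1$, it queries
$$\big((y_1,\dots,y_{i-1},z_i,y_{i+1},\dots,y_N),\ p\big)$$
and computes from the reply the numbers $\mu_j=\|s_j\|-\rho\|s_{j-1}\|$ for $j<i$.

*Quieting step.* If $\mu_j>\delta\sqrt{N-i+1}$ for some $j<i$, choose one such $j$, set
$$\tau=\frac{\kappa\mu_j}{\|u_j\|},\qquad y_j\leftarrow y_j-\tau(y_j-\tilde x_j),\qquad p\leftarrow p+\tau u_j,\tag{8}$$
and abandon the round. Otherwise, store $\hat x_i:=\tilde x_i$, $\hat d_i:=d_i$, $\hat u_i:=u_i$ and $\hat s_i:=s_{i-1}$, and continue the round.

*Contraction step.* If all $N$ sweeps pass without a quieting step, set
$$\hat r=A\hat x-b,\qquad\hat\lambda=p-\eta\hat r,\qquad\Delta=(\hat d+\eta A^T\hat r,\ \hat r),\qquad(z,p)\leftarrow(z,p)-\alpha\Delta,\tag{9}$$
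and record $\hat w=(\hat x,\hat\lambda)$.

Step (9) is an extragradient step in the tradition of [4, 5, 7], and its ergodic analysis follows [6, 16]. Step (8) is a damped block descent step on an augmented Lagrangian. The new ingredients are the selection rule based on $\mu_j$ and the potential function of Sect. 4, which controls both steps at once.

### 3.2 The Parameters and the Output

Let $\pi_j=1+\rho+\dots+\rho^{j-1}$ and $\Gamma=\sum_{j=1}^{N-1}(N-j)\pi_j^2$. We take
$$\alpha=\frac{\kappa}{12N},\qquad\eta=\frac{\kappa}{2N},\qquad\delta^2=\frac{\kappa\epsilon}{4\Gamma},\qquad J=\Big\lceil\frac{6R^2}{\alpha\epsilon}\Big\rceil.\tag{10}$$
The method stops after $J$ contraction steps. With the recorded points $\hat w^1,\dots,\hat w^J$ and the final $y$, it outputs
$$\bar w=\frac1{1+J\alpha}\Big((y,\lambda^0)+\alpha\sum_{k=1}^J\hat w^k\Big).\tag{11}$$

## 4 Rationale of the Two Steps

**Lemma 4.1** *Every admissible reply to a query $(x,p)$ satisfies*
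$$\theta_i(x_i')-\theta_i(\tilde x_i)\ge\langle A_i^Tp+d_i,\ x_i'-\tilde x_i\rangle\quad\forall x_i'\in\mathcal X_i,\tag{12}$$
$$\|d_i\|\le\|s_{i-1}\|+2\|u_i\|,\qquad\langle x_i-\tilde x_i,d_i\rangle\ge\kappa\|u_i\|^2+\langle u_i,s_{i-1}\rangle.\tag{13}$$
*If $\mu_i=\|s_i\|-\rho\|s_{i-1}\|>0$, then also*
$$\|u_i\|\ge\mu_i,\qquad\langle x_i-\tilde x_i,d_i\rangle\ge\kappa\mu_i\|u_i\|.\tag{14}$$

*Proof* Inequality (12) follows from (3) and convexity. The bounds (13) follow from (4), $\|A_i\|\le1$ and $s_i=s_{i-1}+u_i$. Since $\rho\ge1$, we have $\|u_i\|\ge\|s_i\|-\|s_{i-1}\|\ge\mu_i$. Since $2\nu-1\ge0$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\kappa\|u_i\|^2+\langle u_i,s_{i-1}\rangle&=\kappa\|s_i\|^2+(2\nu-1)\langle s_i,s_{i-1}\rangle-\nu\|s_{i-1}\|^2\\&\ge(\|s_i\|+\|s_{i-1}\|)(\kappa\|s_i\|-\nu\|s_{i-1}\|)\ \ge\ \kappa\mu_i\|u_i\|.\end{aligned}$$
□

For a test point $w=(x,\lambda)\in\mathcal W$, define the potential of the state $(y,z,p)$ by
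$$V(w)=L(y,\lambda)+\tfrac12\|z-x\|^2+\tfrac12\|p-\lambda\|^2 .$$
We write $V^+(w)$ for its value after a step.

**Lemma 4.2** *A quieting step keeps $y$ in $\mathcal X$, and $V^+(w)\le V(w)-\frac12\kappa^2\mu_j^2$ for all $w\in\mathcal W$.*

*Proof* By (14), $0<\tau\le1$, so $y_j$ stays in $\mathcal X_j$. Block $j$ was queried at $y_j$. Hence convexity and (12) show that the change in $\theta_j(y_j)$ is at most
$$\tau\big(\theta_j(\tilde x_j)-\theta_j(y_j)\big)\le-\tau\langle p,u_j\rangle-\tau\langle d_j,y_j-\tilde x_j\rangle .$$
The term $-\langle\lambda,Ay-b\rangle$ changes by $\tau\langle\lambda,u_j\rangle$. The term $\frac12\|p-\lambda\|^2$ changes by $\tau\langle p-\lambda,u_j\rangle+\frac12\tau^2\|u_j\|^2$. In the sum, everything involving $p$ or $\lambda$ cancels. Then (14) gives
$$V^+(w)-V(w)\le-\tau\kappa\mu_j\|u_j\|+\tfrac12\tau^2\|u_j\|^2=-\tfrac12\kappa^2\mu_j^2 .$$
□

**Lemma 4.3** *A contraction step satisfies, for all $w\in\mathcal W$,*
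$$V^+(w)\le V(w)-\alpha\big[L(\hat x,\lambda)-L(x,\hat\lambda)\big]+\alpha\epsilon/2 .$$

*Proof* Put $U^2=\sum_i\|\hat u_i\|^2$ and $S^2=\sum_i\|\hat s_i\|^2$. In the sweep made for block $i$, we had $\|s_j\|\le\rho\|s_{j-1}\|+\delta\sqrt{N-i+1}$ for all $j<i$. Thus $\hat s_1=0$, and $\|\hat s_i\|\le\pi_{i-1}\delta\sqrt{N-i+1}$ for $i\ge2$. It follows that
$$S^2\le\Gamma\delta^2=\kappa\epsilon/4.\tag{15}$$

All sweeps of the round used the same $p$. Summing (12) over the blocks, and using $A^Tp=A^T\hat\lambda+\eta A^T\hat r$, we obtain
$$L(\hat x,\lambda)-L(x,\hat\lambda)\le\langle\Delta,\hat w-w\rangle.\tag{16}$$
By (13), Young's inequality and $\eta N=\kappa/2$,
$$\begin{aligned}\langle\Delta,(z,p)-\hat w\rangle&=\langle\hat d,z-\hat x\rangle+\eta\Big\langle\hat r,\sum_i\hat u_i\Big\rangle+\eta\|\hat r\|^2\\&\ge\kappa U^2-US-\eta\sqrt N\,U\|\hat r\|+\eta\|\hat r\|^2\\&\ge\frac\kappa2U^2+\frac\eta2\|\hat r\|^2-\frac{S^2}\kappa .\end{aligned}$$
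By (13) and $\|A\|\le\sqrt N$,
$$\|\Delta\|^2\le(S+2U+\eta\sqrt N\|\hat r\|)^2+\|\hat r\|^2\le3S^2+12U^2+2\|\hat r\|^2 .$$
The parameters satisfy $6\alpha\le\kappa/2$, $\alpha\le\eta/2$ and $3\alpha/2\le1/\kappa$. Together with (15), this yields
$$\langle\Delta,(z,p)-\hat w\rangle-\frac\alpha2\|\Delta\|^2\ge-\frac{2S^2}{\kappa}\ge-\frac\epsilon2.\tag{17}$$
Finally, $V^+(w)-V(w)=-\alpha\langle\Delta,(z,p)-w\rangle+\frac12\alpha^2\|\Delta\|^2$. The assertion follows from (16) and (17). □

## 5 Hard Instances

Let $N\ge4$ and $1/2\le\nu<1$. Block 1 confines the multiplier seen by block 2 to a ball. Block 2 conceals $t$ inequalities and discloses one per sweep, which forces it to make a small nonzero move in each of $t$ sweeps. Each of the blocks $3,\dots,N-1$ magnifies the resulting disturbance by $\rho$. Block $N$ then has so much tolerance that it need not disclose on which side of zero its minimizer lies.

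Concealing data in random directions is a standard device [14, 17]. The magnifying blocks perform successive over-relaxation with factor $1/(1-\nu)$, so $\nu=1/2$ corresponds to the classical limit $2$ for that iteration [18].

### 5.1 The Problem

Fix an integer $t\ge1$ and numbers $0<a\le1$ and $0<\ell\le R/2$. Put
$$\delta_0=\frac{R}{3\sqrt t},\qquad\Lambda=\sqrt{1+16a^2t},\qquad\zeta=\frac a{48t},\qquad D=\Big\lceil\frac{20t^3}{\zeta^2}\Big\rceil .$$
Let $Y=E\oplus E'$, where each of $E$ and $E'$ is an orthogonal sum of $t$ copies of $\mathbb R^D$. Let $B$ be the ball in $E$ with center $0$ and radius $R/3$.

The concealed data are a sign $\sigma\in\{\pm1\}$ and, for $j=1,\dots,t$, coordinate vectors $e_j$ and $h_j$ of the $j$th copy of $\mathbb R^D$ in $E$ and $E'$, respectively. Define
$$g_j=e_j+4a\sum_{l<j}h_l,\qquad K_k=\{c\in Y\mid\langle g_j,c\rangle\ge\delta_0,\ j=1,\dots,k\},$$
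$$\psi(c)=\frac{a^2}{16}\operatorname{dist}(c,B)^2,\qquad\phi(y)=\max_{c\in K_t}\{\langle c,y\rangle-\psi(c)\},$$
$$\chi_\sigma(\omega)=\ell\max\{\sigma\omega,\ 2|\omega|-3\ell\}.$$
The function $\phi$ is convex, and it is finite because $\psi$ grows quadratically. The function $\chi_\sigma$ attains its minimum $-\ell^2$ at $-\sigma\ell$. For $|\omega|\ge3\ell$, it equals $\ell(2|\omega|-3\ell)$ and has the subgradient $2\ell\operatorname{sgn}\omega$, whichever sign $\sigma$ has.

The constraint space is $\mathbb R^m=Y\times\mathbb R\times\mathbb R$, and its three components are marked by superscripts $(1),(2),(3)$. We take $b=0$, $w^0=0$, $\mathcal X_i=\mathbb R^{n_i}$ and the following blocks.

| Block | Variable | $A_ix_i$ | $\theta_i(x_i)$ |
|---|---|---|---|
| $1$ | $x_1\in\mathbb R^m$ | $x_1$ | $\max_{c\in B}\langle c,x_1^{(1)}\rangle$ |
| $2$ | $(x_2^{(1)},x_2^{(2)})\in Y\times\mathbb R$ | $a(x_2^{(1)},x_2^{(2)},0)$ | $\phi(ax_2^{(1)})$ |
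| $3,\dots,N-1$ | $x_i\in\mathbb R$ | $(0,x_i,0)$ | $0$ |
| $N$ | $(x_N^{(2)},x_N^{(3)})\in\mathbb R^2$ | $(0,x_N^{(2)},x_N^{(3)})$ | $\chi_\sigma(x_N^{(3)})$ |

**Lemma 5.1** *This problem has a saddle point satisfying (6). Every $\bar w$ with $\sigma\bar x_N^{(3)}\ge0$ has $\operatorname{Gap}(\bar w)\ge\ell^2$.*

*Proof* The point $c^*=\delta_0\sum_je_j$ lies in $B\cap K_t$. Hence $\phi(0)=0$ and $c^*\in\partial\phi(0)$. Set
$$\lambda^*=(c^*,0,0),\qquad x_1^*=(0,0,\sigma\ell),\qquad x_N^*=(0,-\sigma\ell),$$
and $x_i^*=0$ for the other blocks. Then $Ax^*=0$ and $A_i^T\lambda^*\in\partial\theta_i(x_i^*)$ for all $i$, so $w^*$ is a saddle point. Its squared norm is $R^2/9+2\ell^2\le R^2$.

We have $\theta(0)=0$ and $\theta(x)\ge a\langle c^*,x_2^{(1)}\rangle-\ell^2$. Therefore $\operatorname{Gap}(0)\le2R^2/3+\ell^2\le R^2$. Finally,
$$\operatorname{Gap}(\bar w)\ge L(\bar x,\lambda^*)-L(x^*,\bar\lambda)=\sum_i\big[\theta_i(\bar x_i)-\theta_i(x_i^*)-\langle A_i^T\lambda^*,\bar x_i-x_i^*\rangle\big].$$
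Each summand is nonnegative. The last one is $\chi_\sigma(\bar x_N^{(3)})+\ell^2$, which is at least $\ell^2$. □

The same bound holds for the weaker error measure of [4]. With the subgradients $A_i^T\lambda^*$ for $i<N$ and $(0,\sigma\ell)$ for $i=N$, one gets $\langle\bar w-w^*,F(w^*)\rangle=\sigma\ell\bar x_N^{(3)}+\ell^2$.

### 5.2 The Inner Solver

We define a *tentative reply* to the query $(x,p)$ in sweep $k\le t$. Every $A_i$ is injective, so prescribing $u_i$ prescribes $\tilde x_i$. In each block we set $\xi_i=A_i^T(p+s_i)-f_i$, so that (3) holds.

*Block 1* is solved exactly. Then $p+s_1=f_1\in\partial\theta_1(\tilde x_1)$, and hence $p+s_1=(q,0,0)$ for some $q\in B$.

*Block 2* uses only the first $k$ inequalities. With $y=ax_2^{(1)}$, let
$$c=\arg\min\{\psi(c')+\tfrac12\|c'-q-y\|^2\mid c'\in K_k\},\qquad v=c-q,\qquad r=\|v\|,\tag{18}$$
and set
$$\tilde c=c+\frac r{2a}h_k,\qquad u_2=\Big(v-\frac{ar}{16}h_k,\ \frac r2,\ 0\Big),\qquad f_2=(a\tilde c,0).\tag{19}$$
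The reported function value is $\langle\tilde c,\tilde y\rangle-\psi(\tilde c)$, where $\tilde y=a\tilde x_2^{(1)}=y-v+\frac{ar}{16}h_k$.

*Blocks $i=3,\dots,N-1$.* Write $\beta_i=(p+s_i)^{(2)}$, so that $\beta_2=r/2$. Set $u_i=(0,-(1+\rho)\beta_{i-1},0)$ and $f_i=0$. Then $\beta_i=-\rho\beta_{i-1}$.

*Block $N$.* Let $\omega=x_N^{(3)}$. Let $\tilde\omega$ be the point of $\{|\cdot|\ge3\ell\}$ nearest to $\omega$, with $\tilde\omega=3\ell$ if $\omega=0$. Set
$$u_N=(0,-\beta_{N-1},\omega-\tilde\omega),\qquad f_N=(0,2\ell\operatorname{sgn}\tilde\omega).$$

We call sweep $k$ *good* if
$$|\langle e_j,q\rangle|\le\zeta\delta_0\quad\text{and}\quad|\langle h_j,v\rangle|\le\zeta r\qquad(j=k,\dots,t).\tag{20}$$

**Lemma 5.2** *Suppose that $\ell\le\rho^{N-3}\delta_0/(24\Lambda)$. Then the tentative reply in a good sweep is admissible.*

*Proof* Block 1 is exact, so we begin with block 2. Since $q\in E$, we have $\langle g_k,q\rangle=\langle e_k,q\rangle\le\delta_0/2$. On the other hand, $\langle g_k,c\rangle\ge\delta_0$ and $\|g_k\|\le\Lambda$. Hence
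$$r\ge\delta_0/(2\Lambda).\tag{21}$$

Next we show that $\tilde c\in K_t$. For $j\le k$, the vector $h_k$ is orthogonal to $g_j$, so $\langle g_j,\tilde c\rangle=\langle g_j,c\rangle\ge\delta_0$. For $j>k$, we use (20), (21) and $\Lambda\le5t$ to obtain
$$\begin{aligned}\langle g_j-g_k,c\rangle&=\langle e_j-e_k,q\rangle+\langle e_j-e_k,v\rangle+4a\sum_{l=k}^{j-1}\langle h_l,v\rangle\\&\ge-(4\Lambda\zeta+\sqrt2+4t\zeta)\,r\ \ge\ -2r .\end{aligned}$$
Therefore $\langle g_j,\tilde c\rangle=\langle g_j,c\rangle+2r\ge\langle g_k,c\rangle\ge\delta_0$.

Let $\mathcal N_K$ denote the normal cone of $K$. The optimality condition of (18) is $y-v\in\nabla\psi(c)+\mathcal N_{K_k}(c)$. Since $h_k\perp E$, the points $c$ and $\tilde c$ have the same projection onto $B$. Thus $\nabla\psi(\tilde c)=\nabla\psi(c)+\frac{ar}{16}h_k$. They also have the same active inequalities in $K_k$, so
$$\mathcal N_{K_k}(c)=\mathcal N_{K_k}(\tilde c)\subseteq\mathcal N_{K_t}(\tilde c).$$
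It follows that $\tilde y\in\nabla\psi(\tilde c)+\mathcal N_{K_t}(\tilde c)$, which means that $\tilde c$ attains the maximum defining $\phi(\tilde y)$. Hence $f_2\in\partial\theta_2(\tilde x_2)$, and the reported value is correct.

From (19) we compute
$$\xi_2=\Big(-\Big(1+\frac{a^2}8\Big)\frac r2h_k,\ \frac{ar}2\Big).$$
Consequently,
$$\|\xi_2\|^2\le\Big(\frac{81}{256}+\frac14\Big)r^2\le r^2\le\Big(\frac{225}{256}+\frac14\Big)r^2\le\|u_2\|^2 .$$
By (20),
$$|\langle x_2-\tilde x_2,\xi_2\rangle|\le\frac9{16}\Big(\frac\zeta a+\frac1{16}\Big)r^2+\frac{r^2}4\le\frac{r^2}2\le\nu\|u_2\|^2 .$$
So (4) holds for block 2.

For $3\le i\le N-1$, the identity $\rho=\nu(1+\rho)$ gives $\xi_i=\beta_i=\nu(x_i-\tilde x_i)$, and (4) holds again. By (21) and the assumption on $\ell$,
$$|\beta_{N-1}|=\rho^{N-3}r/2\ge6\ell .$$

In block $N$, $f_N$ is a subgradient because $|\tilde\omega|\ge3\ell$. We have $\xi_N=(0,\omega-\tilde\omega-2\ell\operatorname{sgn}\tilde\omega)$ and $|\omega-\tilde\omega|\le3\ell$. Thus $\|\xi_N\|\le5\ell$ and $|\langle x_N-\tilde x_N,\xi_N\rangle|\le15\ell^2$. Since $\|u_N\|\ge6\ell$ and $\nu\ge1/2$, condition (4) follows. □

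The inner solver gives the tentative reply in every good sweep $k\le t$. In all other sweeps it solves the subproblems exactly, which is possible because they are strongly convex.

## 6 Complexity

**Theorem 6.1** *Let $N\ge2$, $1/2\le\nu<1$ and $0<\epsilon\le R^2$. On every instance in $\mathcal P(N,R)$, the deterministic method of Sect. 3 outputs a point with $\operatorname{Gap}(\bar w)\le\epsilon$ after at most*
$$\frac{124\,\Gamma}{\kappa^3}\,\frac{R^2}\epsilon\ \le\ 992\,M^4\rho^{2N-1}\frac{R^2}\epsilon$$
*sweeps.*

*Proof* By (10), $6R^2\le J\alpha\epsilon\le7R^2$. We always have $V(w^*)\ge L(w^*)$, because $y\in\mathcal X$. Initially, (6) gives $V(w^*)\le L(w^*)+\frac32R^2$.

By Lemma 4.3, a contraction step raises $V(w^*)$ by at most $\alpha\epsilon/2$. A round abandoned at block $i$ uses $N-i+1$ sweeps, and by Lemma 4.2 it lowers $V(w^*)$ by at least $(N-i+1)\kappa^2\delta^2/2$. Hence the abandoned rounds use at most
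$$\frac2{\kappa^2\delta^2}\Big(\frac32R^2+\frac72R^2\Big)=\frac{40\,\Gamma R^2}{\kappa^3\epsilon}$$
sweeps in total, and the method stops.

The completed rounds use $NJ\le84N^2R^2/(\kappa\epsilon)$ sweeps. Since $\Gamma\ge N(N-1)/2\ge N^2/4$ and $\kappa\le1/2$, we have $N^2\le\Gamma/\kappa^2$. This proves the first bound.

For the second bound, note that $\sum_{l=0}^{N-1}\rho^{-l}\le M$. Thus $\pi_j\le M\rho^{j-1}$, and
$$\Gamma\le M^2\rho^{2N-4}\sum_{l=1}^{N-1}l\rho^{-(l-1)}\le M^2\rho^{2N-4}\Big(\sum_{l=0}^{N-1}\rho^{-l}\Big)^2\le M^4\rho^{2N-4}.$$
Also, $1/\kappa=1+\rho\le2\rho$.

It remains to bound the gap. Let $w\in\mathcal W$ with $\|w-w^0\|\le2R$. Summing Lemmas 4.2 and 4.3 over all steps gives
$$L(y,\lambda)+\alpha\sum_{k=1}^J\big[L(\hat x^k,\lambda)-L(x,\hat\lambda^k)\big]\le L(x^0,\lambda)+2R^2+J\alpha\epsilon/2 .$$
Subtract $L(x,\lambda^0)$ from both sides. The function $L$ is convex in its first argument and affine in its second, so (11) and (6) yield
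$$(1+J\alpha)\big[L(\bar x,\lambda)-L(x,\bar\lambda)\big]\le3R^2+J\alpha\epsilon/2\le J\alpha\epsilon .$$
□

We turn to the lower bound.

**Theorem 6.2** *Let $N\ge4$, $1/2\le\nu<1$, $t\ge1$ and $0<a\le1$. For every sweep method that uses at most $t$ sweeps, there is an instance in $\mathcal P(N,R)$ on which, with probability at least $2/5$,*
$$\operatorname{Gap}(\bar w)\ge R^2\min\Big\{\frac14,\ \frac{\rho^{2N-6}}{5184\,t\,(1+16a^2t)}\Big\}.\tag{22}$$
*The instance has $\mathcal X_i=\mathbb R^{n_i}$ for all $i$, $A_2^TA_2=a^2I$, and $A_i^TA_i=I$ for $i\ne2$.*

*Proof* Let $\ell^2$ be the right-hand side of (22). Then $\ell\le R/2$, and the hypothesis of Lemma 5.2 holds. Choose $\sigma$ and all $e_j,h_j$ independently and uniformly. The data given to the method do not depend on this choice. We may assume that the method makes exactly $t$ sweeps.

Consider the auxiliary run in which the method always receives the tentative reply, whether or not it is admissible. By induction, the first $k$ replies are functions of the method's random seed and of $e_1,\dots,e_k,h_1,\dots,h_k$. In particular, they do not involve $\sigma$. In sweep $k$, the vector $q$ is determined by the query, so it is independent of $e_k,\dots,e_t$. The vector $v$ is determined by the query and by $g_1,\dots,g_k$, so it is independent of $h_k,\dots,h_t$.

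Let $e$ be uniform among $D$ orthonormal vectors. For a fixed vector $\omega$, the inequality $|\langle e,\omega\rangle|>\varsigma>0$ has probability at most $\|\omega\|^2/(D\varsigma^2)$. Since $\|q\|^2\le t\delta_0^2$, each inequality in (20) fails with probability at most $t/(D\zeta^2)$. There are at most $2t^2$ such inequalities over all sweeps. Hence all $t$ sweeps are good with probability at least $9/10$. In that event, the auxiliary run coincides with the run against the inner solver.

The output of the auxiliary run is independent of $\sigma$. It therefore satisfies $\sigma\bar x_N^{(3)}\ge0$ with probability at least $1/2$. By Lemma 5.1, the true run satisfies (22) with probability at least $1/2-1/10=2/5$. This probability is an average over finitely many instances, so it is at least $2/5$ for one of them. □

At $\nu=1$, a sweep may degenerate into a single subgradient evaluation. The next proof combines this observation with a sign-guessing argument of the kind used in [17, 19].

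**Theorem 6.3** *If $\nu\ge1$, $N\ge1$ and $0<\epsilon<R^2$, then $T_\nu=\infty$.*

*Proof* Fix $t$. Put $D=100(t+1)$ and $\ell=R/\sqrt D$, and choose $\sigma\in\{\pm1\}^D$ uniformly. Let $m=1$, $b=0$, $w^0=0$, and
$$x_1=(\omega,\varsigma)\in\mathcal X_1=\mathbb R^D\times\mathbb R,\qquad A_1x_1=\varsigma/2,\qquad\theta_1(x_1)=R\sqrt D\,\|\omega-\ell\sigma\|_\infty .$$
Any further blocks have $A_i=0$, $\theta_i=0$ and $\mathcal X_i=\{0\}$. Conditions (6) hold for the saddle point with $\omega^*=\ell\sigma$ and all other components zero. An output with $\sigma_j\bar\omega_j\le0$ for some $j$ has gap at least $R^2$.

Given a query, the inner solver keeps $\tilde\omega=\omega$ and returns a subgradient $f_1=(g,0)$, where necessarily $\|g\|\le R\sqrt D$. It takes $u_1$ with $|u_1|=2R\sqrt D+|p|$ and $u_1p\le0$. Then $\xi_1=(-g,(p+u_1)/2)$, and
$$\|\xi_1\|^2\le2R^2D\le u_1^2,\qquad\langle x_1-\tilde x_1,\xi_1\rangle=u_1(p+u_1)\in[0,u_1^2].$$
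So the reply is admissible.

To find $g$ and the function value, the solver inspects the signs $\sigma_j$ in order of decreasing $|\omega_j|$, with ties broken by index. It stops at the first $j$ with $\sigma_j\omega_j\le0$, if there is one. Every later index $l$ has $|\omega_l-\ell\sigma_l|\le|\omega_j|+\ell=|\omega_j-\ell\sigma_j|$. Hence the reply can be computed from the inspected signs alone.

Each sign inspected for the first time stops the scan with probability at least $1/2$. So $t$ sweeps inspect at most $2t$ distinct signs in expectation. By Markov's inequality, at least $D/2\ge50$ signs remain uninspected with probability at least $24/25$. Given the run, these signs are independent and uniform, and the output matches all of them with probability at most $2^{-50}$. Thus, on some instance, the method fails with probability greater than $9/10$. □

**Corollary 6.1** *Let $N\ge4$ and $0<\epsilon<R^2/4$.*

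(i) *For $\nu\le1/2$, we have $T_\nu\le992N^4R^2/\epsilon$.*

(ii) *For $1/2<\nu<1$,*
$$\frac{\rho^{2N-6}}{10368}\,\frac{R^2}\epsilon\ \le\ T_\nu\ \le\ 992\Big(\frac\nu{2\nu-1}\Big)^4\rho^{2N-1}\,\frac{R^2}\epsilon .$$

(iii) *For $1/2<\nu<1$, at least $\rho^{N-3}R/(300\sqrt\epsilon)$ sweeps are needed even if every $A_i$ has orthonormal columns.*

(iv) *Fix $R$ and $\epsilon$, and let $\nu=\nu_N<1$ depend on $N$. Then $T_{\nu_N}$ is bounded by a polynomial in $N$ if and only if $\nu_N\le\frac12+O(N^{-1}\log N)$.*

*Proof* A reply that is admissible for some $\nu\le1/2$ is admissible for $1/2$. So the upper bounds in (i) and (ii) follow from Theorem 6.1.

At least one sweep is always needed, by Lemma 5.1 with $\ell=R/2$ and a random $\sigma$. For $t\ge1$, Theorem 6.2 with $a=1/(4\sqrt t)$ gives the lower bound in (ii). With $a=1$ it gives (iii), because $5184\cdot17<300^2$.

For (iv), use $M\le N$ in Theorem 6.1, together with (i) and the lower bound in (ii). These show that polynomial growth is equivalent to $\rho^N$ being polynomially bounded along the indices with $\nu_N>1/2$. Since $\log\rho=2\operatorname{artanh}(2\nu-1)$, this is the stated condition. □

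The exponential cost comes from the fixed order of the blocks. Suppose that a method may reorder them, and let it put block $i$ first in the sweep made for that block. Then $\hat s_i=0$ and no quieting step occurs. The proof of Theorem 6.1 shows that $84N^2R^2/((1-\nu)\epsilon)$ sweeps then suffice for $1/2\le\nu<1$.

## 7 Conclusions

The constant $1/4$ in the criterion of Gu, He and Yang can be raised to any value below $1/2$ without changing their methods, and to any value below $1$ with the method given here. Neither limit can be improved. Between $1/2$ and $1$, for $N\ge4$ blocks in fixed order, the optimal number of sweeps has the exact order $(\nu/(1-\nu))^{2N}R^2/\epsilon$.

These statements concern a fixed penalty and worst-case admissible replies. As usual for dimension-free bounds, the dimension of the hard instances grows polynomially with the number of sweeps. Our method needs $R$ and $\epsilon$ in advance, and its guarantee concerns the averaged output. We do not claim that the factor $N^4$ for $\nu\le1/2$ is optimal.

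The matching lower bound uses one block with small singular values. When all $A_i$ have orthonormal columns and $\epsilon$ is fixed, our bounds place the growth in $N$ between $\rho^N$ and $\rho^{2N}$. The exact exponent in that case remains open.
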